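\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Nyquist bands for almost sure exponential stabilization of linear systems by strictly $\alpha$-stable noise via discrete-time state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
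\maketitle

{\bf Abstract.} Consider a linear system $dx(t)=Ax(t)dt+u_k\,dL(t)$, where $L$ is a scalar noise and the vector $u_k$ is chosen freely at time $k\tau$ and held until time $(k+1)\tau$. We ask which oscillations such a control can damp. If $L$ is strictly $\alpha$-stable with $\alpha\in(1,2)$, we prove that an undamped mode of frequency $\omega$ can be almost surely exponentially stabilized if and only if $\omega\tau$ lies in one of finitely many explicit bands. For symmetric stable noise the first band is $\omega\tau<2\pi(1-1/\alpha)$, and it is the only one when $\alpha\le5/3$. In this symmetric case, a mode outside the bands cannot be driven to zero with positive probability by any such control, whatever its growth rate $\theta\ge0$. We also show that every nonzero L\'evy noise with finite moments of all orders below $\alpha$ stabilizes all the undamped modes that symmetric $\alpha$-stable noise does. Finally, among nonzero symmetric L\'evy noises with a finite moment of some positive order, we characterize those that have a finite cutoff frequency. The others stabilize every undamped mode for which $\omega\tau$ is not a positive multiple of $\pi$.

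\section{Introduction}

Noise can be used as a controller. If $B(t)$ is a scalar Brownian motion and $\theta>0$, the nonzero solutions of
\begin{align*}
dx(t)=\theta x(t)dt+bx(t)dB(t)
\end{align*}
have Lyapunov exponent $\theta-b^2/2$. For $b^2>2\theta$ almost every path therefore decays, although the mean still grows like $e^{\theta t}$. The same feedback works for the planar system
\begin{align}\label{osc}
\dot x(t)=\begin{pmatrix}\theta&-\omega\\ \omega&\theta\end{pmatrix}x(t),
\end{align}
and the frequency $\omega$ does not enter the condition. Stabilization by noise has a large literature (see, e.g., Arnold et al. \cite{ACW}, Mao \cite{Mao94}).

A digital controller reads the state at the times $0,\tau,2\tau,\ldots$ and holds its output in between. Mao \cite{Mao16} proved that Brownian feedback still stabilizes when $\tau$ is small enough, and Dong \cite{Dong} treated nonautonomous and hybrid systems. Recently, Wen et al. \cite{Wen} found the exact threshold for the scalar Brownian equation: when $b^2>2\theta$, the stabilizing periods form an interval. Cheng and Chen \cite{CC} gave a necessary and sufficient condition for mean-square stabilization of sampled linear systems in which the control acts on both the drift and a Brownian term. In discrete time, Ranade and Sahai \cite{RS} identified the largest growth rate that can be overcome in a real scalar system with a random control gain, and Arya et al. \cite{ACR} studied a class of vector systems.

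For heavy-tailed fluctuations, $\alpha$-stable processes are the standard replacement for Brownian motion (see, e.g., Mandelbrot \cite{Man}, Samorodnitsky and Taqqu \cite{ST}). Zhang \cite{Zhang} studied the scalar equation $dx(t)=\theta x(t)dt+bx(\lfloor t/\tau\rfloor\tau)dL(t)$ with $\alpha$-stable $L$, $1<\alpha<2$, and obtained almost sure exponential stability for suitable $b$ and small $\tau$. Zhang et al. \cite{ZLS} gave sufficient conditions for stability of multi-dimensional systems with symmetric stable noise and no sampling. In these results stable noise behaves much like Brownian motion, with different constants.

In this paper we let the uncontrolled system of \cite{Zhang} oscillate. We study
\begin{align}\label{model}
dx(t)=Ax(t)dt+u_k\,dL(t),\qquad k\tau<t\le(k+1)\tau,\quad k=0,1,2,\ldots,
\end{align}
with $x(0)=x_0\in\R^d$, where $A$ is a real matrix and $L$ is a real L\'evy process relative to a filtration $\{\cF_t\}_{t\ge0}$. A \emph{control} is any sequence of $\cF_{k\tau}$-measurable random vectors $u_k\in\R^d$, so nonlinear laws, memory and unbounded gains are allowed. Our question is: \emph{at a given sampling period, which frequencies can be damped by noise?} For deterministic feedback, sampling causes trouble only at isolated resonant frequencies (Kalman et al. \cite{KHN}). We have not found the question for noise in the literature.

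Here stable noise and Brownian motion differ in kind. Brownian feedback stabilizes \eqref{osc} for small $\theta\ge0$ whenever $\omega\tau$ is not a positive multiple of $\pi$. Symmetric $\alpha$-stable feedback stabilizes \eqref{osc}, with $\omega>0$, for some $\theta\ge0$ if and only if
\begin{align}\label{sym}
\sin\frac{\alpha(n\pi-y)}{2}>n\sin\frac{\pi\alpha}{2},\qquad\text{where } y=\omega\tau,\quad n=\lceil y/\pi\rceil.
\end{align}
This inequality describes finitely many bands. The first is $\omega\tau<2\pi(1-1/\alpha)$, which tends to the classical Nyquist condition $\omega\tau<\pi$ as $\alpha\to2$. Theorem \ref{main} gives the bands of undamped modes for every skewness and in every dimension, and extends them to unstable modes for symmetric noise. Theorem \ref{univ} shows that \eqref{sym} remains sufficient, for small $\theta\ge0$, for every nonzero L\'evy noise with moments of all orders below $\alpha$. Theorem \ref{dich} decides which symmetric L\'evy noises with a moment of positive order have a cutoff frequency.

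The main difficulty is that $\tau$ is fixed and gains of every size must be excluded, so an expansion in $\tau$ or in the gain cannot give the answer. We work instead with the logarithmic potential of the planar random vector that the noise produces in one period.

\section{Preliminaries}

This section fixes notation and collects the known facts that we use. Throughout, $L$ is not identically zero and $\E|L(1)|^p<\infty$ for some $p>0$. Its L\'evy measure is $\nu$. For each $p>0$, the three quantities $\E|L(1)|^p$, $\E\sup_{s\le1}|L(s)|^p$ and $\int_{|r|>1}|r|^p\nu(dr)$ are finite or infinite together (Sato \cite[Section 25]{Sato}). We write $\N=\{1,2,\ldots\}$ and $\log^\pm t=\max(\pm\log t,0)$. The distance from $\phi$ to $2\pi\mathbb Z$ is denoted by $\ang\phi\in[0,\pi]$.

\begin{definition}
Let $\alpha\in(1,2)$, $\beta\in[-1,1]$ and $\sigma>0$. We write $\xi\sim S_\alpha(\sigma,\beta,0)$ when
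\begin{align*}
\E e^{iu\xi}=\exp\Big\{-\sigma^\alpha|u|^\alpha\Big(1-i\beta\operatorname{sgn}(u)\tan\frac{\pi\alpha}2\Big)\Big\}.
\end{align*}
The process $L$ is strictly $\alpha$-stable with skewness $\beta$ if $L(1)\sim S_\alpha(\sigma,\beta,0)$ for some $\sigma$.
\end{definition}

Such a process has mean zero, and $\nu(dr)=c(1+\beta\operatorname{sgn}r)|r|^{-1-\alpha}dr$ with $c>0$. The tail $\PP(|\xi|>t)$ lies between two positive multiples of $\min(1,t^{-\alpha})$. For a continuous real function $f\not\equiv0$, we have $\int_0^1f\,dL\sim S_\alpha(\sigma\|f\|_{L^\alpha},\beta',0)$ for some $\beta'\in[-1,1]$, and $\beta'=0$ if $\beta=0$. Symmetric stable densities are unimodal. These facts can be found in \cite{ST,Sato}.

\begin{definition}
System \eqref{model} is called stabilizable if there is a real matrix $K$ such that the control $u_k=Kx(k\tau)$ gives, for every $x_0$,
\begin{align}\label{exp}
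\limsup_{t\to\infty}\frac1t\log|x(t)|<0\quad\text{a.s.}
\end{align}
\end{definition}

Replacing $A$ and $L(\cdot)$ by $\tau A$ and $L(\tau\,\cdot)$ preserves all our hypotheses on the noise. \emph{We therefore take $\tau=1$ in all proofs.} For $z\in\CC$, define
\begin{align}\label{Lam}
W_z=\int_0^1e^{-zs}dL(\tau s),\qquad \Lambda(z)=\Re z+\inf_{v\in\CC}\E\log|1+vW_z|\in[-\infty,\Re z].
\end{align}
Up to sign, the infimum is a complex version of the Shannon control capacity of Ranade and Sahai \cite{RS}. Clearly $\Lambda(\bar z)=\Lambda(z)$. Integration by parts shows that $W_z$ is continuous in $z$ and that $|W_z|\le C\sup_{s\le\tau}|L(s)|$ locally uniformly in $z$. Hence $\Lambda$ is the infimum over $v\in\CC$ and $\ep>0$ of the continuous functions $\Re z+\E\log\max(|1+vW_z|,\ep)$, and the set $\{\Lambda<0\}$ is open. The set of \emph{dampable frequencies} is
\begin{align*}
\cD=\cD(L,\tau)=\{y\ge0:\Lambda(iy)<0\}.
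\end{align*}
Lemma \ref{red} will justify this name.

\begin{lemma}[Robbins and Siegmund \cite{RoS}]\label{rs}
Let $Y_k,e_k$ be finite, nonnegative and $\cF_k$-measurable, with $\E[Y_{k+1}|\cF_k]\le Y_k+e_k$. Then $Y_k$ has a finite limit almost surely on $\{\sum_ke_k<\infty\}$.
\end{lemma}

We also use L\'evy's conditional Borel--Cantelli lemma: for events $E_k\in\cF_{k+1}$, almost surely $E_k$ occurs only finitely often if and only if $\sum_k\PP(E_k|\cF_k)<\infty$.

The next formula is the classical one for the indicator of an entire function whose zeros lie on a ray (see Levin \cite[Chapter I]{Levin}).

\begin{lemma}\label{mellin}
For $s\in(0,1)\cup(1,2)$ and $w\in\CC$,
\begin{align*}
\int_0^\infty\big(\log|1+rw|-\mathbf 1_{\{s>1\}}r\Re w\big)\frac{dr}{r^{1+s}}=\frac{\pi}{s\sin\pi s}|w|^s\cos(s\ang{\arg w}).
\end{align*}
The integral of the absolute value of the integrand is at most $C_s|w|^s$.
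\end{lemma}

For $w>0$ this is Euler's beta integral after an integration by parts. The general case follows by analytic continuation of the version with $\log(1+rw)$, and by dominated convergence based on $|1-r|\le|1+re^{i\phi}|\le1+r$.

\section{Almost sure exponential stabilization}

We first reduce the problem to single eigenvalues. For real scalar systems, the optimality of linear memoryless control is due to Ranade and Sahai \cite{RS}. Treating the modes separately is also a standard device (see, e.g., Kostina et al. \cite{KPRS}). We need a converse that includes the critical case $\Lambda=0$, since this is the case of an undamped mode outside $\cD$.

\begin{lemma}\label{red}
(i) If $\Lambda(\tau\lambda)<0$ for every eigenvalue $\lambda$ of $A$, then \eqref{model} is stabilizable.

(ii) Suppose that $w\in\CC^d$, $w^\top A=\lambda w^\top$, $\Lambda(\tau\lambda)\ge0$ and $w^\top x_0\ne0$. Then, under every control, the inequality in \eqref{exp} has probability zero. If $L$ is strictly $\alpha$-stable with $\alpha\in(1,2)$, then even $\PP(x(t)\to0)=0$.
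\end{lemma}

\begin{proof}
(i) Choose $v_\lambda$ with $\Re\lambda+\E\log|1+v_\lambda W_\lambda|<0$ and $v_{\bar\lambda}=\overline{v_\lambda}$. This is possible also for real $\lambda$, because then $|1+vW_\lambda|\ge|1+(\Re v)W_\lambda|$. Let $K=\sum_\lambda v_\lambda P_\lambda$, where $P_\lambda$ are the spectral projections of $A$. This matrix is real. On the generalized eigenspace of $\lambda$ we have $x(k+1)=M_kx(k)$, where
\begin{align*}
M_k=e^{A}\Big(I+v_\lambda\int_0^1e^{-As}dL(k+s)\Big)=m_kI+Q_k .
\end{align*}
Here the $m_k$ are independent copies of $e^\lambda(1+v_\lambda W_\lambda)$, and $Q_k$ is a polynomial without constant term in the nilpotent operator $A-\lambda I$. Thus any product of $d$ of the $Q_k$ vanishes. Take $\ep>0$ so small that $\bar m_k=\max(|m_k|,\ep)$ satisfies $\E\log\bar m_k<0$. Expanding the product gives
\begin{align*}
\|M_{n-1}\cdots M_0\|\le\Big(1+\frac1\ep\sum_{k<n}\|Q_k\|\Big)^{d-1}\prod_{k<n}\bar m_k .
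\end{align*}
Put $L_k^*=\sup_{s\le1}|L(k+s)-L(k)|$. Integration by parts yields
\begin{align}\label{between}
\|Q_k\|\le C(1+L_k^*),\qquad \sup_{k\le t\le k+1}|x(t)|\le C(1+L_k^*)|x(k)|.
\end{align}
By the Borel--Cantelli lemma, $L_k^*\le k^{2/p}$ for all large $k$. The strong law of large numbers for $\log\bar m_k$ now gives \eqref{exp}.

(ii) Let $\zeta_k=w^\top x(k)$ and $U_k=w^\top u_k$. Then
\begin{align}\label{rec}
\zeta_{k+1}=e^\lambda\big(\zeta_k+U_kW^{(k)}\big),
\end{align}
where $W^{(k)}$ is a copy of $W_\lambda$ independent of $\cF_k$. Since $\Lambda(\lambda)\ge0$, induction shows that $\zeta_k\neq0$ and $\E[\log|\zeta_{k+1}|\,|\cF_k]\ge\log|\zeta_k|$ almost surely. Therefore
\begin{align*}
\E[\log^-|\zeta_{k+1}|\,|\cF_k]\le\log^-|\zeta_k|+e_k,\qquad e_k=\E[\log^+|\zeta_{k+1}|\,|\cF_k]<\infty .
\end{align*}
Lemma \ref{rs} implies
\begin{align}\label{null}
\PP\Big(\zeta_k\to0,\ \sum_ke_k<\infty\Big)=0.
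\end{align}
When $|e^\lambda\zeta_k|\le1/2$, we have $e_k\le\Theta(|U_k|)$, where $\Theta(t)=\E\log^+(2t|e^\lambda W_\lambda|)\le Ct^p$.

If $W_\lambda=0$ almost surely, then $\Theta=0$ and we are done. Otherwise fix $c>0$ with $\PP(|W_\lambda|>c)>0$. For rational $\delta>0$, consider the event that $|\zeta_k|\le e^{-2\delta k}$ for all large $k$. On this event, \eqref{rec} shows that $|U_kW^{(k)}|>ce^{-\delta k}$ only finitely often. By the conditional Borel--Cantelli lemma, $|U_k|>e^{-\delta k}$ only finitely often, and so $\sum_k e_k<\infty$. By \eqref{null} the event is null, which proves the first assertion.

In the stable case $\PP(|W_\lambda|>t)$ is comparable to $\min(1,t^{-\alpha})$, so $\Theta(t)\le Ct^\alpha$. On $\{\zeta_k\to0\}$ we have $|U_kW^{(k)}|>1$ only finitely often. Hence $\sum_k\min(1,|U_k|^\alpha)<\infty$ and $\sum_k e_k<\infty$ there, and \eqref{null} applies again.
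\end{proof}

In particular, if $A$ has no eigenvalue with positive real part, then
\begin{align}\label{marg}
\text{\eqref{model} is stabilizable}\iff\tau|\omega|\in\cD\ \text{ for every eigenvalue $i\omega$ of $A$ with $\omega\in\R$.}
\end{align}
Since $\{\Lambda<0\}$ is open, $\omega\tau\in\cD$ also implies that \eqref{osc} is stabilizable for all sufficiently small $\theta>0$.

For $\alpha\in(1,2)$ and $\beta\in[-1,1]$, define
\begin{align*}
\eta=\arctan\Big|\beta\tan\frac{\pi\alpha}2\Big|,\qquad \psi_n=\frac{\pi\alpha}2+(-1)^{n-1}\eta,\qquad g(\phi)=\cos(\alpha\ang\phi-\psi_1).
\end{align*}
Note that $0<\psi_2\le\psi_1\le\pi$, $\psi_2<\pi$, $\psi_1>\pi/2$ and $\psi_1+\psi_2=\pi\alpha$. The next lemma replaces the search over all gains by a search over one angle.

\begin{lemma}\label{crit}
Let $L$ be strictly $\alpha$-stable with $\alpha\in(1,2)$ and skewness $\beta$, and let $z=a+iy$. Then $\E\log|1+vW_z|\ge0$ for all $v\in\CC$ if and only if
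\begin{align}\label{arc}
\int_0^1e^{-\alpha as}g(\phi-ys)\,ds\ge0\quad\text{for all }\phi\in\R.
\end{align}
\end{lemma}

\begin{proof}
Replacing $L$ by $-L$ if necessary, we assume $\beta\ge0$. The law of $W_z$ is that of $X(1)$, where $X$ is a planar strictly $\alpha$-stable process. Its L\'evy measure $\Pi$ is the image of $ds\,\nu(dr)$, $0\le s\le1$, under $(s,r)\mapsto re^{-zs}$. Since $X$ has mean zero, its generator is
\begin{align*}
\cL f(\zeta)=\int\big(f(\zeta+w)-f(\zeta)-\nabla f(\zeta)\cdot w\big)\Pi(dw).
\end{align*}
Let $\ell(\zeta)=\log|\zeta|$. By self-similarity, the first condition of the lemma is equivalent to
\begin{align}\label{sub}
\E\ell(\zeta+X(t))\ge\ell(\zeta)\quad\text{for all }\zeta\ne0,\ t>0.
\end{align}
For $f=\ell$, the integrand in $\cL f$ is $\log|1+w/\zeta|-\Re(w/\zeta)$. We apply Lemma \ref{mellin} to the positive and the negative jumps of $L$, using $\ang{\phi+\pi}=\pi-\ang\phi$ and
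\begin{align}\label{trig}
(1+\beta)\cos\alpha t+(1-\beta)\cos\alpha(\pi-t)=\frac{2\cos(\pi\alpha/2)}{\cos\eta}\cos(\alpha t-\psi_1).
\end{align}
Both $\cos(\pi\alpha/2)$ and $\sin\pi\alpha$ are negative. Hence, for some $c>0$,
\begin{align*}
\cL\ell(\zeta)=c|\zeta|^{-\alpha}\int_0^1e^{-\alpha as}g(-\arg\zeta-ys)\,ds,\qquad\zeta\ne0.
\end{align*}
Thus \eqref{arc} says that $\cL\ell\ge0$ away from the origin.

It remains to deal with the singularity of $\ell$. Let $\chi$ be a smooth radial probability density supported in the unit disc, let $\chi_\ep=\ep^{-2}\chi(\cdot/\ep)$, and put $\ell_\ep=\ell*\chi_\ep$. Then $\ell_\ep$ is smooth, equals $\ell$ for $|\zeta|\ge\ep$, and decreases to $\ell$ as $\ep\downarrow0$. By Lemma \ref{mellin}, the integral defining $\cL\ell(\zeta)$ converges absolutely with bound $C|\zeta|^{-\alpha}$. This bound is locally integrable in the plane because $\alpha<2$. So Fubini's theorem gives $\cL\ell_\ep=(\cL\ell)*\chi_\ep$, which is a bounded continuous function. The first and second derivatives of $\ell_\ep$ are bounded and $\E|X(t)|<\infty$, so Dynkin's formula holds:
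\begin{align}\label{dyn}
\E\ell_\ep(\zeta+X(t))-\ell_\ep(\zeta)=\int_0^t\E\big[((\cL\ell)*\chi_\ep)(\zeta+X(s))\big]ds.
\end{align}
If $\cL\ell\ge0$, the right side is nonnegative, and \eqref{sub} follows by monotone convergence. Conversely, convolving \eqref{sub} with $\chi_\ep$ shows that the left side of \eqref{dyn} is nonnegative. Dividing by $t$ and letting $t\downarrow0$, and then $\ep\downarrow0$, gives $\cL\ell(\zeta)\ge0$ for $\zeta\neq0$.
\end{proof}

We now define the bands. Put $T_0=0$, $T_n=\psi_1+\dots+\psi_n$ and $s_n=\sin\psi_1+\dots+\sin\psi_n$, and let
\begin{align}\label{bands}
\cB_{\alpha,\beta}=\{0\}\cup\bigcup_{n\ge1:\ s_n<1,\ \psi_n>\pi/2}\Big(\frac2\alpha(T_n-\pi+\arcsin s_n),\ \frac2\alpha(T_n-\arcsin s_n)\Big).
\end{align}
The union is finite because $s_{n+2}-s_n=s_2>0$. The index $n=1$ always occurs, and together with $0$ it gives the first band $[0,\,2\pi(1-1/\alpha)+4\eta/\alpha)$.

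We abbreviate $\cB_{\alpha,0}$ to $\cB_\alpha$ and set $\cB_2=[0,\infty)\setminus\pi\N$.

\begin{lemma}\label{arcs}
(i) Let $y\ge0$. Then $\int_0^1g(\phi-ys)ds<0$ for some $\phi$ if and only if $y\in\cB_{\alpha,\beta}$.

(ii) A number $y>0$ belongs to $\cB_\alpha$ if and only if it satisfies \eqref{sym}. Moreover, $\cB_\alpha\subset\cB_{\alpha'}$ for $1<\alpha\le\alpha'\le2$.
\end{lemma}

\begin{proof}
(i) The case $y=0$ follows from $g(0)=\cos\psi_1<0$. For $y>0$, let $m(y)$ be the minimum of $\frac\alpha2\int_Ig$ over intervals $I$ of length $y$, and put $t=\alpha y/2$. We claim that
\begin{align}\label{m}
m(y)=s_n-\sin(T_n-t)\qquad\text{for }T_{n-1}\le t\le T_n.
\end{align}
A full period of $g$ contributes $s_2$, and $T_{n+2}=T_n+\pi\alpha$. So it suffices to treat $0<y<2\pi$, where $I$ is an arc of the circle. By continuity we may assume $t\ne\psi_1,\psi_2$.

The endpoints $\phi',\phi''$ of a minimizing arc satisfy $g(\phi')=g(\phi'')$. Since $\alpha\ang\phi-\psi_1\in[-\pi,\pi)$, there are two cases.

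Case (a): $\ang{\phi'}=\ang{\phi''}$. The arc is centred at $0$ or at $\pi$. The respective values are
\begin{align*}
m_1=\sin\psi_1-\sin(\psi_1-t),\qquad m_2=\sin\psi_2-\sin(\psi_2-t).
\end{align*}

Case (b): $\alpha(\ang{\phi'}+\ang{\phi''})=2\psi_1$. If the endpoints lay on opposite sides of the real axis, we would have $t=\psi_1$ or $t=\psi_2$. So the arc or its complement lies in the upper or lower half of the circle and is centred at $\pm\psi_1/\alpha$. The first possibility is available exactly when $t\le\psi_2$ and gives $m_3=\sin t$. The second is available exactly when $t\ge\psi_1$ and gives $m_4=s_2-\sin(\pi\alpha-t)$.

We compare these values. Since $0<t<\pi\alpha$,
\begin{align*}
m_1-m_2=2\sin\eta\,\Big(\cos\frac{\pi\alpha}2-\cos\Big(\frac{\pi\alpha}2-t\Big)\Big)\le0.
\end{align*}
The inequality $\sin(b+c)\le\sin b+\sin c$ for $b,c\in[0,\pi]$ gives $m_1\le m_3$ when $t\le\psi_1$, and $m_4\le m_1$ when $t\ge\psi_1$. This proves \eqref{m}.

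Therefore $m(y)<0$ if and only if $t'=T_n-t\in[0,\psi_n]$ satisfies $\sin t'>s_n$. Since $s_n\ge\sin\psi_n$, this requires $s_n<1$ and $\psi_n>\pi/2$. In that case the solutions form the interval $(\arcsin s_n,\pi-\arcsin s_n)$, which is contained in $[0,\psi_n]$. This gives \eqref{bands}.

(ii) For $\beta=0$ we have $T_n=n\pi\alpha/2$ and $s_n=n\sin(\pi\alpha/2)$, so $m(y)<0$ is exactly \eqref{sym}. This fails for $y\in\pi\N$, so $\cB_\alpha\subset\cB_2$. For $0<b<\pi/2$, the ratio $\sin(\alpha b)/\sin(\alpha\pi/2)$ increases with $\alpha\in(1,2)$, because $u\cot u$ decreases on $(0,\pi)$. The remaining inclusions follow.
\end{proof}

\begin{theorem}\label{main}
Let $L$ be strictly $\alpha$-stable with $\alpha\in(1,2)$ and skewness $\beta\in[-1,1]$, and let $\tau>0$.

(i) We have $\cD=\cB_{\alpha,\beta}$. Thus, if $A$ has no eigenvalue with positive real part, \eqref{model} is stabilizable if and only if $\tau|\omega|\in\cB_{\alpha,\beta}$ for every eigenvalue $i\omega$ on the imaginary axis.

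(ii) There is a finite $R_{\alpha,\beta}$ such that \eqref{model} is not stabilizable whenever $A$ has an eigenvalue $\lambda$ with $\Re\lambda\ge0$ and $\tau|\lambda|\ge R_{\alpha,\beta}$.

(iii) Let $\beta=0$. There is a bounded function $\gamma_\alpha:[0,\infty)\to[0,\infty)$, positive exactly on $\cB_\alpha$, such that for every $A$, system \eqref{model} is stabilizable if and only if
\begin{align*}
\tau\Re\lambda<\gamma_\alpha(\tau|\Im\lambda|)\quad\text{for every eigenvalue $\lambda$ of }A.
\end{align*}

Whenever \eqref{model} is not stabilizable, $\PP(x(t)\to0)=0$ for every control and every $x_0$ outside a proper subspace of $\R^d$.
\end{theorem}

\begin{proof}
The function $\Lambda$ does not depend on $\sigma$ or $\tau$, since both can be absorbed into $v$. Part (i) follows from Lemmas \ref{crit} and \ref{arcs} and from \eqref{marg}. The last assertion follows from Lemma \ref{red}.

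(ii) Let $Z\sim S_\alpha(1,\beta',0)$ have density $f$ and characteristic function $\Phi$. Then $|tf(t)|\le\frac1{2\pi}\int|\Phi'|\le M$, where $M$ depends only on $\alpha$. The density of $sZ$ obeys the same bound for every $s>0$. Each variable $\Re(vW_z)$ is zero or has the law of some such $sZ$. Hence
\begin{align*}
\E\log^-|1+vW_z|\le\E\log^-|1+\Re(vW_z)|\le\log2+2M\int_{-1/2}^{1/2}\log\frac1{|t|}\,dt=:C_\alpha,
\end{align*}
and so
\begin{align}\label{low}
\Lambda(z)\ge\Re z-C_\alpha.
\end{align}
It remains to consider $z=a+iy$ with $0\le a\le C_\alpha$. The function $g$ has mean $\bar g=s_2/(\pi\alpha)>0$, and $g-\bar g$ has a bounded primitive. Integrating by parts, we see that the integral in \eqref{arc} is at least $e^{-\alpha C_\alpha}\bar g-C/|y|$, uniformly in $a$ and $\phi$. For large $|y|$, Lemma \ref{crit} gives $\Lambda(z)=a\ge0$, and Lemma \ref{red} applies.

(iii) We show that $\Lambda(a+iy)$ is nondecreasing in $a$. Let $Z\sim S_\alpha(1,0,0)$ and $F(s)=\E\log|1+sZ|$. Since $Z$ is symmetric and unimodal, $|c+sZ|$ is stochastically nondecreasing in $c\ge0$. Consequently,
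\begin{align}\label{F}
F(bs)=\log b+\E\log|b^{-1}+sZ|\le\log b+F(s),\qquad b\ge1,\ s\ge0.
\end{align}
Apply the identity
\begin{align*}
\log|w|=\frac1\pi\int_0^\pi\log\frac{|\Re(e^{-i\phi}w)|}{|\cos\phi|}\,d\phi
\end{align*}
to $w=1+vW_{a+iy}$. The positive part of the integrand is jointly integrable, so we may take expectations inside. This gives
\begin{align*}
\E\log|1+vW_{a+iy}|=\frac1\pi\int_0^\pi F\Big(\frac{\sigma_a(\phi)}{|\cos\phi|}\Big)d\phi,\qquad
\sigma_a(\phi)^\alpha=\sigma^\alpha\int_0^1e^{-\alpha as}\big|\Re(ve^{-i(ys+\phi)})\big|^\alpha ds.
\end{align*}
For $a<a'$ we have $\sigma_{a'}\le\sigma_a\le e^{a'-a}\sigma_{a'}$. By \eqref{F},
\begin{align*}
a+\E\log|1+vW_{a+iy}|\le a'+\E\log|1+vW_{a'+iy}|.
\end{align*}
Taking the infimum over $v$ proves the monotonicity.

The set $\{a:\Lambda(a+iy)<0\}$ is open, contains $(-\infty,0)$, and is bounded above by $C_\alpha$ because of \eqref{low}. By monotonicity it equals $(-\infty,\gamma_\alpha(y))$ for some $\gamma_\alpha(y)\in[0,C_\alpha]$. We have $\gamma_\alpha(y)>0$ exactly when $\Lambda(iy)<0$, that is, when $y\in\cB_\alpha$. Lemma \ref{red} finishes the proof.
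\end{proof}

\begin{remark}
(i) The hold is essential. If the input may vary between samples, the choice $u(t)=be^{A(t-k\tau)}x(k\tau)$ multiplies $e^{A\tau}x(k\tau)$ by the scalar $1+b(L((k+1)\tau)-L(k\tau))$, and the frequencies play no role. The assumption that $L$ has mean zero is also essential. Otherwise the control has a deterministic part, and Step 1 of the next proof shows that $\cD$ contains every $y\notin2\pi\N$.

(ii) The height $\gamma_\alpha(y)$ is determined by \eqref{Lam}; we do not have a closed form for it. For $\beta\ne0$, we do not claim that every unstable mode outside the bands fails to be stabilizable.

(iii) At $t=0$ the left side of \eqref{trig} equals $2\cos^2\frac{\pi\alpha}2\,(1+\beta\tan^2\frac{\pi\alpha}2)$. The scalar condition in \cite{Zhang} has the opposite sign in front of $\beta$. The discrepancy appears to come from the sign of the sine term in $\partial_\tau f$ in the proof of Lemma 3.2 there. We use no result of \cite{Zhang}.
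\end{remark}

We turn to general L\'evy noise. The next theorem shows that the symmetric stable process is the worst noise in its moment class. The proof averages over the size of the gain and isolates the largest jump, as is usual for heavy tails. Its weights with two nearby exponents are suggested by P\'olya peaks and the $\cos\pi\rho$ theorem, where power growth is likewise extremal (see Hayman \cite{Hay}).

\begin{theorem}\label{univ}
Let $\alpha\in(1,2]$, and let $L$ be a nonzero L\'evy process with $\E|L(1)|^p<\infty$ for all $0<p<\alpha$. Then $\cD\supset\cB_\alpha$ for every $\tau>0$.
\end{theorem}

\begin{proof}
Let $q=\sup\{p\le2:\E|L(1)|^p<\infty\}\ge\alpha$ and $y\in\cB_\alpha$. By Lemma \ref{arcs}, $y\in\cB_q$ and $y\notin\pi\N$. Write $W=W_{iy}$, and suppose for a contradiction that $\E\log|1+vW|\ge0$ for all $v\in\CC$. Adding the inequalities for $v$ and $-v$ gives
\begin{align}\label{sq}
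\E\log|1-v^2W^2|\ge0\quad\text{for all }v\in\CC.
\end{align}

\emph{Step 1: finite variance.} Let $Y$ be any integrable complex random variable with $\E\log|1+vY|\ge0$ for all $v$. Lemma \ref{mellin} gives $\E[|Y|^s\cos(s\ang{\phi+\arg Y})]\ge0$ for $0<s<1$ and all $\phi$. Letting $s\uparrow1$, we obtain $\Re(e^{i\phi}\E Y)\ge0$ for all $\phi$, so $\E Y=0$.

With $Y=W$ this reads $\E L(1)\int_0^1e^{-iys}ds=0$, so $\E L(1)=0$. If $\E L(1)^2<\infty$, then \eqref{sq} allows us to take $Y=W^2$, and we get $\E L(1)^2\int_0^1e^{-2iys}ds=0$. This is impossible, since $L\not\equiv0$ and $y\notin\pi\N$. From now on $\E L(1)^2=\infty$.

\emph{Step 2: test functions.} For $1<p\le2$, let $g_p(\phi)=\cos p(\ang\phi-\pi/2)$. Lemma \ref{mellin} with $s=p/2$, applied to $-w^2$, gives
\begin{align}\label{mel2}
c_p\int_0^\infty\log|1-r^2w^2|\,\frac{dr}{r^{1+p}}=|w|^pg_p(\arg w),\qquad c_p=\frac p\pi\sin\frac{\pi p}2,\quad 1<p<2.
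\end{align}
There are $\phi\in\R$ and $\ep>0$ with
\begin{align}\label{neg}
\int_0^1g_q(\phi-ys)ds=-3\ep.
\end{align}
This follows from Lemma \ref{arcs} if $q<2$, and from $g_2(\phi)=-\cos2\phi$ if $q=2$. We shall choose weights $M_n$ and constants $b_n>0$ so that
\begin{align*}
f_n(w)=b_n\int_0^\infty\log|1-r^2w^2|\,M_n(1/r)\frac{dr}r
\end{align*}
satisfies
\begin{align}\label{approx}
\big|f_n(w)-M_n(|w|)g_q(\arg w)\big|\le\ep M_n(|w|).
\end{align}

If $q=2$, take $M_n(t)=t^{p_n}$ and $b_n=c_{p_n}$, where $p_n<2$, $p_n\uparrow2$ and $|g_{p_n}-g_2|\le\ep$. Then \eqref{approx} follows from \eqref{mel2}.

If $q<2$, take $M_n(t)=\min(t^{q+\delta},nt^{q-\delta})$ and $b_n=c_q$, where $0<\delta<2-q$. The ratio $M_n(|w|/\rho)/M_n(|w|)$ lies between $\rho^{-q-\delta}$ and $\rho^{-q+\delta}$. Substituting $\rho=r|w|$ and using \eqref{mel2}, we bound the left side of \eqref{approx} by
\begin{align*}
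c_qM_n(|w|)\int_0^\infty\Big(\big|\log|1-\rho^2|\big|+\log(1+\rho^2)\Big)|\rho^\delta-\rho^{-\delta}|\frac{d\rho}{\rho^{1+q}}.
\end{align*}
The integral tends to zero with $\delta$. So \eqref{approx} holds for a fixed small $\delta$ and all $n$.

In both cases $M_n$ is nondecreasing, and
\begin{align}\label{M}
M_n(bt)\le b^2M_n(t)\ \ (b\ge1),\qquad M_n(t)\le1+t^2,\qquad \int_{|r|>1}M_n(|r|)\nu(dr)\to\infty.
\end{align}
The last property follows from Fatou's lemma, since the moment of $L(1)$ of order $2$, respectively $q+\delta$, is infinite. Also, each $M_n$ is bounded by a multiple of a power less than $q$, and the integral defining $f_n$ converges absolutely with bound $C_nM_n(|w|)$. Thus Fubini's theorem and \eqref{sq} give $\E f_n(e^{i\phi}W)\ge0$. By \eqref{approx},
\begin{align}\label{h}
\E h_n(W)\ge0,\qquad\text{where } h_n(w)=M_n(|w|)\big(g_q(\phi+\arg w)+\ep\big).
\end{align}

\emph{Step 3: the largest jump.} There is a constant $C$, independent of $n$, such that
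\begin{align}\label{pert}
h_n(w+w')\le h_n(w)+\ep M_n(|w|)+CM_n(|w'|),\qquad w,w'\in\CC.
\end{align}
Indeed, let $0<c<1$. If $w\ne0$ and $|w'|\le c|w|$, then $M_n(|w+w'|)/M_n(|w|)\in[(1-c)^2,(1+c)^2]$, and the arguments of $w$ and $w+w'$ differ by at most $\arcsin c$. For small $c$, uniform continuity of $g_q$ gives \eqref{pert} without the last term. If $|w'|>c|w|$, then $|w|$ and $|w+w'|$ are at most $(1+1/c)|w'|$, and \eqref{pert} follows from \eqref{M}.

Separating the jumps of $L$ of modulus greater than one, write
\begin{align*}
W=W^\circ+\sum_{j=1}^{\mathcal N}\xi_je^{-iyt_j}.
\end{align*}
Here $\E|W^\circ|^2<\infty$, $\mathcal N$ is Poisson, the $\xi_j$ have law proportional to $\nu|_{\{|r|>1\}}$, the $t_j$ are uniform on $[0,1]$, and all are independent. Let $J$ be the first term of largest modulus in the sum, with $J=0$ if $\mathcal N=0$. Its time is uniform and independent of its size. Since $g_q$ has period $\pi$, \eqref{neg} gives $\E h_n(J)=-2\ep\,\E M_n(|J|)$.

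The square of the second largest $|\xi_j|$ is at most $\sum_{i<j}|\xi_i\xi_j|$, and $\E|\xi_1|<\infty$ because $q>1$. Hence
\begin{align*}
\E|W-J|^2\le2\E|W^\circ|^2+2(\E\mathcal N^4)(\E|\xi_1|)^2<\infty.
\end{align*}
Combining \eqref{M}--\eqref{pert}, we obtain
\begin{align*}
0\le\E h_n(W)\le-\ep\,\E M_n(|J|)+C\big(1+\E|W-J|^2\big).
\end{align*}
But $\E M_n(|J|)\ge\PP(\mathcal N=1)\E M_n(|\xi_1|)\to\infty$ by \eqref{M}. This contradiction proves the theorem.
\end{proof}

\begin{corollary}
Let $1<p<2$. Every nonzero L\'evy noise with $\E|L(1)|^p<\infty$ stabilizes \eqref{osc} for all sufficiently small $\theta\ge0$, provided that
\begin{align*}
0\le\omega\tau<2\pi\Big(1-\frac1p\Big).
\end{align*}
The constant on the right cannot be increased.
\end{corollary}

\begin{proof}
Apply Theorem \ref{univ} with $\alpha=p$. For sharpness, take symmetric $\alpha$-stable noise with $\alpha\downarrow p$. By Theorem \ref{main}(iii), it fails at $\omega\tau=2\pi(1-1/\alpha)$ for every $\theta\ge0$.
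\end{proof}

We next determine when $\cD$ is bounded. Let $L$ be symmetric, with Gaussian variance $\kappa^2$ and L\'evy measure $\nu$. For $R>0$, put
\begin{align*}
H(R)=\frac{\kappa^2}{R^2}+\int\min\Big(1,\frac{r^2}{R^2}\Big)\nu(dr),\qquad N(R)=\int\log^+\frac{|r|}R\,\nu(dr).
\end{align*}
The function $H$ is that of Pruitt \cite{Pru}. The condition below is a logarithmic analogue of L\'evy's criterion for partial attraction to the normal law, which has $\nu(|r|>R)$ in place of $N(R)$.

\begin{theorem}\label{dich}
Let $L$ be a nonzero symmetric L\'evy process with a finite moment of some positive order, and let $\tau>0$.

(i) If $\liminf_{R\to\infty}N(R)/H(R)=0$, then $\cD=[0,\infty)\setminus\pi\N$.

(ii) If $\liminf_{R\to\infty}N(R)/H(R)>0$, then $\cD$ is bounded.
\end{theorem}

\begin{proof}
Write $\E e^{iuL(1)}=e^{-\Psi(u)}$, where $\Psi$ is even and nonnegative. For an interval $I$, the planar random vector $W(I)=\int_Ie^{-iys}dL(s)$ has characteristic function
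\begin{align*}
\xi\mapsto\exp\Big\{-\int_I\Psi\big(|\xi|\cos(ys+\arg\xi)\big)ds\Big\}.
\end{align*}
If $y|I|\in\pi\N$, then $W(I)$ has the law of $\Xi(|I|)$, where $\Xi$ is the rotation invariant L\'evy process with exponent $\frac1\pi\int_0^\pi\Psi(|\xi|\cos\phi)d\phi$. This process does not depend on $y$, and the moduli of its jumps have the same intensity as those of $L$. For a rotation invariant $Y$ with $\E\log^+|Y|<\infty$, Jensen's formula gives
\begin{align}\label{jen}
\E\log|w+Y|=\E\log\max(|w|,|Y|),\qquad w\in\CC.
\end{align}
In particular, $\cD\cap\pi\N=\emptyset$.

(i) Let $y\notin\pi\N$, so that $\rho=|\int_0^1e^{-2iys}ds|>0$. Let $R\to\infty$ along a sequence on which $N(R)/H(R)\to0$, and put
\begin{align*}
V=R^{-2}\Big(\kappa^2+\int_{|r|\le eR}r^2\nu(dr)\Big).
\end{align*}
Since $\nu(|r|>eR)\le N(R)$, we have $H(R)-N(R)\le V\le e^2H(R)$. Thus $V\to0$ and $N(R)=o(V)$. We may assume $0<V\le1$ and $N(R)\le1/2$.

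Let $\ep^2=\rho/11$ and $|v|=\ep/R$. Split $vW_{iy}=X+X'$ into independent parts, where $X'$ collects the jumps of $L$ of modulus greater than $eR$. Choose $\arg v$ so that $\E X^2=\rho\ep^2V$. We have $\E|X|^2=\ep^2V\le1$, and the formula for fourth moments in terms of cumulants gives
\begin{align*}
\E|X|^4\le\ep^4(3V^2+e^2V)\le\rho\ep^2V.
\end{align*}
By the symmetry of $X$ and the inequality $\log t\le t-1$,
\begin{align*}
\E\log|1+X|=\tfrac14\E\log|1-X^2|^2\le-\tfrac12\Re\,\E X^2+\tfrac14\E|X|^4\le-\tfrac14\rho\ep^2V.
\end{align*}
The event that a large jump occurs is independent of $X$ and has probability at most $N(R)$. On this event we use $\log|1+X+X'|\le|X|+\log(1+|X'|)$. By subadditivity of $\log(1+t)$,
\begin{align*}
\E\log(1+|X'|)\le\int_{|r|>eR}\log\Big(1+\frac{|r|}R\Big)\nu(dr)\le2N(R).
\end{align*}
Altogether $\E\log|1+vW_{iy}|\le-\frac18\rho\ep^2V+3N(R)$, which is eventually negative.

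(ii) Let $y\ge\pi$, $n=\lfloor y/\pi\rfloor$, $v\ne0$ and $R=1/|v|$. Define the independent random vectors
\begin{align*}
Y=vW\big((0,\tfrac{n\pi}y]\big),\qquad X=vW\big((\tfrac{n\pi}y,1]\big),\qquad X'=vW\big((1,\tfrac{(n+1)\pi}y]\big).
\end{align*}
Then $vW_{iy}=X+Y$, and both $Y$ and $X+X'$ are rotation invariant. Below, $C$ and $C_0$ denote absolute constants. Splitting the jumps at modulus $R$ shows that
\begin{align}\label{tr}
\E\min(1,|vW(I)|^2)\le|I|H(R).
\end{align}
By \eqref{jen},
\begin{align}\label{dec}
\E\log|1+vW_{iy}|=\E\log\max\big(|1+X|,|Y|,\tfrac18\big)-\int_0^{1/8}\PP(|1+X|<t)\,\PP(|Y|<t)\frac{dt}t.
\end{align}
Averaging over the sign of $X$, we see that the first term on the right is at least
\begin{align}\label{first}
\E\max\big(\tfrac12\log|1-X^2|,\ \log|Y|,\ -\log8\big)\ge\E\log^+|Y|-C\,\E\min(1,|X|^2).
\end{align}

For the second term we use the standard Fourier bound for concentration functions. Let $\chi$ be the convolution square of the indicator of $\{|w|\le1/2\}$, normalized by $\chi(0)=1$. Then $0\le\chi\le\mathbf 1_{\{|w|<1\}}$, $\chi$ has a positive lower bound on $\{|w|\le1/2\}$, and its Fourier transform is nonnegative and integrable. The characteristic functions satisfy $0<\Phi_Y=(\Phi_X\Phi_{X'})^n\le\Phi_{X'}$. Therefore
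\begin{align*}
\PP(|Y|<t)\le C\,\E\chi\Big(\frac Y{2t}\Big)\le C\,\E\chi\Big(\frac{X'}{2t}\Big)\le C\,\PP(|X'|<2t).
\end{align*}
For $t\le1/8$, independence and the rotation invariance of $X+X'$ now give
\begin{align}\label{second}
\PP(|1+X|<t)\,\PP(|Y|<t)\le C\,\PP(|1+X+X'|<3t)\le Ct\,\PP\big(|X+X'|>\tfrac12\big).
\end{align}

Since $\log^+|\cdot|$ is subharmonic, adding an independent rotation invariant vector cannot decrease its expectation. As $n\pi/y\ge1/2$, it follows that $\E\log^+|Y|\ge G(R)$, where $G(R)=\E\log^+(|\Xi(1/2)|/R)$. Together with \eqref{tr}--\eqref{second}, this yields
\begin{align}\label{fin}
\E\log|1+vW_{iy}|\ge G(R)-C_0\min\Big(1,\frac{H(R)}y\Big).
\end{align}
For the same reason, $G$ does not increase if we keep only the jumps of $\Xi$ of modulus greater than one. Considering the event that there is exactly one such jump, we get
\begin{align*}
G(R)\ge\tfrac12e^{-\nu(|r|>1)/2}N(R),\qquad R\ge1.
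\end{align*}
Hence $\liminf_{R\to\infty}G(R)/H(R)>0$. Both $G$ and $H$ are positive and nonincreasing, and $G(R)\to\infty$ as $R\downarrow0$. Choose $R_1$ with $G(R_1)\ge C_0$, and let $c=\inf_{R\ge R_1}G(R)/H(R)>0$. If $y\ge\max(\pi,C_0/c)$, the right side of \eqref{fin} is nonnegative for every $R>0$. Thus $y\notin\cD$.
\end{proof}

\begin{remark}
A symmetric noise of finite variance has $N(R)=o(R^{-2})$, so it falls under (i). In particular, $\cD=\cB_2$ for Brownian motion. If $\nu(|r|>R)$ is regularly varying at infinity with index $-\alpha$, $0<\alpha<2$, Karamata's theorem gives $N(R)/H(R)\to(2-\alpha)/(2\alpha)$, and (ii) applies. Hence adding an arbitrarily small independent symmetric stable component to a Brownian noise creates a finite cutoff frequency.
\end{remark}

In \eqref{model} the control may point in any direction. For a single undamped oscillator and almost every sampling period, a force input is enough.

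\begin{corollary}
Consider $\ddot q+\omega^2q=u_k\dot L$ with real $u_k$, where $\omega>0$ and $\omega\tau/\pi$ is irrational. Let $x=(q,\dot q)$ and $x_0\ne0$. A control that achieves \eqref{exp} exists if and only if $\omega\tau\in\cD$.
\end{corollary}

\begin{proof}
Necessity follows from Lemma \ref{red}(ii). For sufficiency, note that $\zeta=\dot q+i\omega q$ satisfies \eqref{rec} with $\lambda=i\omega$ and $U_k=u_k$. Since $\omega\in\cD$, there are $r,\ep,\delta>0$ and an open arc $\Gamma$ of the unit circle such that
\begin{align*}
\E\log\max(|1+rwW_{i\omega}|,\ep)\le-\delta,\qquad w\in\Gamma.
\end{align*}
Set $u_k=r|\zeta_k|$ if $\zeta_k\ne0$ and $|\zeta_k|/\zeta_k\in\Gamma$, and $u_k=0$ otherwise. If some $\zeta_k$ vanishes, the solution stays at zero. Otherwise the gaps between steps with $u_k\ne0$ are bounded by a constant, because the phase performs an irrational rotation in between. The truncated logarithms above are bounded in $L^2$, so the strong law for martingales gives $\limsup_k k^{-1}\log|\zeta_k|<0$. The second bound in \eqref{between} still holds, and \eqref{exp} follows.
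\end{proof}

\section{Numerical Examples}

We illustrate Theorem \ref{main} by evaluating \eqref{bands}. The endpoints are rounded to three decimals; no simulation is involved.

\begin{center}
\begin{tabular}{ccl}
\hline
$\alpha$ & $|\beta|$ & dampable values of $\omega\tau/\pi$\\
\hline
$1.2$ & $0$ & $[0,\,0.333)$\\
$1.5$ & $0$ & $[0,\,0.667)$\\
$1.5$ & $0.2$ & $[0,\,0.834)$\\
$1.5$ & $1$ & $[0,\,1.333)$\\
$1.7$ & $0$ & $[0,\,0.824)\cup(1.250,\,1.574)$\\
$1.8$ & $0$ & $[0,\,0.889)\cup(1.125,\,1.764)\cup(2.309,\,2.580)$\\
\hline
\end{tabular}
\end{center}

The third row is the noise used in the example of \cite{Zhang}. At the sampling period $\tau=0.02$ chosen there, its cutoff for undamped oscillators is $\omega\approx131.04$.

For symmetric noise, the $n$th band is present exactly when $n\sin(\pi\alpha/2)<1$, so a second band appears for $\alpha>5/3$. Slower sampling can then succeed where faster sampling fails. Take $\alpha=1.7$, $\beta=0$ and $\omega=\pi$ in \eqref{osc}. For sufficiently small $\theta\ge0$, the system is stabilizable with $\tau=0.8$ and with $\tau=1.4$. With $\tau=0.9$, or with any $\tau\ge1.58$, no control drives a nonzero initial state to zero with positive probability, for any $\theta\ge0$. Brownian feedback stabilizes the same system at every non-integer $\tau$, once $\theta$ is small enough.

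\end{document}
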